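# Adaptivity and Optimality on Every Interval: A Universal Algorithm for All Classes of Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization when the type of the losses is unknown and may change at unknown times. Known universal algorithms for this setting are near-optimal for a short list of types: convex, exp-concave and strongly convex. We remove the list. Our algorithm, Relay, has regret $O(d^2\log^2T)\cdot(V+1)$ on every interval, where $V$ is the minimax regret of a learner that is told the interval and the set of losses occurring in it. The losses need only be convex with range at most one. The same guarantee holds for $N$ actions with the factor $O(\log^2(NT))$. The main idea is to run several learning rates in series, each learner correcting a much slower one. We also show that the guarantee cannot be extended from intervals to general subsequences. Once periodic subsequences are included, every algorithm can be forced to have polynomial regret on a subsequence whose minimax regret is logarithmic.

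## 1 Introduction

In online convex optimization (OCO), a learner picks $x_t$ from a convex set $\mathcal D\subseteq\mathbb R^d$ in each of $T$ rounds, then sees a convex loss $f_t$ and pays $f_t(x_t)$. Its regret on a set $S$ of rounds is

$$R(S)=\sum_{t\in S}f_t(x_t)-\min_{x\in\mathcal D}\sum_{t\in S}f_t(x).$$

The best possible regret depends on the class from which the losses come. It is of order $\sqrt T$ for convex, $d\log T$ for exp-concave and $\log T$ for strongly convex losses. The Maler algorithm of Wang, Lu and Zhang (2019) attains all three rates without being told the class. Its authors asked whether this can also be done in changing environments. For the same three classes, Zhang et al. (2021) showed that it can: one algorithm is near-optimal on every interval, even if the class differs between intervals. They called this *dual adaptivity*.

Curvature of the individual losses is only one reason for a problem to be easy. The domain may be curved, the losses may be mixable, or they may constrain one another in a way that has no name. A learner that is adaptive and optimal in the full sense should exploit any such structure for as long as it lasts. This leads to the following question.

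> *Can one algorithm match, on every interval, the minimax regret of whatever set of losses occurs in that interval?*

We show that it can, up to a factor $O(d^2\log^2T)$. Let $\mathcal F_I=\{f_t:t\in I\}$, and let $V_n(\mathcal F)$ be the minimax regret over $n$ rounds when the class $\mathcal F$ is known. For every sequence of convex losses with range at most one, our deterministic algorithm guarantees

$$R(I)\le O(d^2\log^2T)\,\big(V_{|I|}(\mathcal F_I)+1\big)\qquad\text{for all intervals }I. \tag{1}$$

Interval guarantees are commonly obtained from sleeping-expert reductions, which apply equally well to any family of subsequences. No argument of that generality can give (1). We prove that its analogue is false for the family consisting of $\sqrt T$ consecutive blocks and the residue classes modulo $\sqrt T$. Our proof of (1) rests instead on a stability property of exponential weights: a slow learner inherits the variance inequalities satisfied by all of its actions.

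**Notation.** An interval is a set of consecutive rounds. We write $\langle p,g\rangle=\int g\,dp$, and

$$\Delta_J(x)=\sum_{t\in J}f_t(x)-\min_{x'\in\mathcal D}\sum_{t\in J}f_t(x')$$

for the suboptimality of $x$ on $J$. In theorems and proofs, $O(\cdot)$ hides only absolute constants, which we have not optimized. Throughout, $T\ge3$.

## 2 Related Work

Adaptation to unknown curvature was studied by Bartlett, Hazan and Rakhlin (2007), and then in MetaGrad (van Erven and Koolen, 2016) and Maler. Later work gave a black-box construction (Zhang, Wang, Yi and Yang, 2022) and a single-learner algorithm (Yang et al., 2026) for the three classical classes. MetaGrad also has fast rates under a Bernstein condition on *stochastic* losses (Koolen, Grünwald and van Erven, 2016). Its relation to mixability is studied by van Erven et al. (2015). We use a version of this condition for individual sequences.

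Interval regret was developed by Hazan and Seshadhri (2007) and Daniely, Gonen and Shalev-Shwartz (2015), and regret on general subsequences by Blum and Mansour (2007). The closest result to ours is that of Zhang et al. (2021). On the three classical classes their bounds are sharper than (1) in $d$ and $\log T$, and their algorithm needs only gradients. Ours observes whole loss functions and covers every class.

Two other works adapt to all members of a rich family. Bilodeau, Negrea and Roy (2020) adapt to an unknown convex set of data distributions in the experts problem. Frongillo et al. (2026) give a forecaster that is minimax optimal for every proper loss, up to the number of labels times $\log T$. Both concern a structure that stays fixed over the whole horizon.

The components of our algorithm are known. The second-order update comes from Cesa-Bianchi, Mansour and Stoltz (2007), in the form used by MetaGrad and Maler. Centering it at a baseline appears in Even-Dar et al. (2008) and Sani, Neu and Lazaric (2014). The mixing step is Fixed Share (Herbster and Warmuth, 1998). Chains of learners at different scales were used by Kapralov and Panigrahy (2011) and Cutkosky (2020). Lower bounds from i.i.d. losses are standard (Abernethy et al., 2009). What is new is Lemma 2, together with the choice of scales that turns it into (1).

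## 3 Relay

We give the setting, explain the design, and then state the algorithm and its guarantees.

### 3.1 Assumptions and Definitions

**Assumption 1.** The set $\mathcal D$ is compact, each $f_t$ is continuous, and $|f_t(x)-f_t(x')|\le1$ for all $x,x'\in\mathcal D$.

If gradients are bounded by $G$ and the diameter by $D$, this holds after dividing the losses by $GD$.

**Assumption 2.** The learner knows a probability measure $\mu$ on $\mathcal D$ and a number $\Gamma_0\ge0$ with the following property. For each $u\in\mathcal D$ there is a set $A_u$ with $\mu(A_u)\ge e^{-\Gamma_0}$ such that $f_t(z)\le f_t(u)+1/T$ for all $z\in A_u$ and all $t$.

For convex losses on a convex body, Assumption 2 follows from Assumption 1. Take $\mu$ uniform, $A_u=u+(\mathcal D-u)/T$ and $\Gamma_0=d\ln T$. The same choice works for non-convex $G$-Lipschitz losses with $GD\le1$. For a set of $N$ actions, take $\mu$ uniform, $A_u=\{u\}$ and $\Gamma_0=\ln N$. In these last two cases the learner plays a distribution, and $f_t(x_t)$ in the definition of regret stands for its mean loss.

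**Definition 1.** The *minimax regret* $V_n(\mathcal F)$ is the infimum over learners of the largest expected regret on a sequence in $\mathcal F^n$. These learners may randomize, know $\mathcal F$ and $n$, and see each loss in full after playing.

Constant sequences show that $V_n(\mathcal F)\ge0$.

**Definition 2.** The *Bernstein constant* $B(I)$ of an interval $I$ is the smallest $B\ge1$ such that, for all intervals $J\subseteq I$ and all $x,x'\in\mathcal D$,

$$\sum_{t\in J}\big(f_t(x)-f_t(x')\big)^2\le B\,\big(\Delta_J(x)+\Delta_J(x')+B\big). \tag{2}$$

It always satisfies $B(I)\le\sqrt{|I|}$.

### 3.2 Motivation

MetaGrad and Maler use surrogate losses $\eta r+\eta^2r^2$, where $r$ is a linearized excess loss over the meta decision. Suppose that we measure the excess from some other baseline $m_t$. Exponential weights then has regret at most

$$\frac{\Gamma}{\eta}+\eta\sum_t\big(f_t(u)-m_t\big)^2$$

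against $u$, where $\Gamma$ is of order $\Gamma_0+\log T$.

A small minimax regret forces a small Bernstein constant (Lemma 3). So the sum of squares is small if $m_t$ is the loss of a good *fixed* point. But (2) says nothing about a moving point such as the meta decision. We need a baseline that learns and yet behaves like a fixed point. Two observations provide one.

First, suppose that $u$ is never beaten by more than $L$ on any subinterval. Then exponential weights with rate well below $1/L$ satisfies almost the same variance inequality as a fixed point.

Second, whenever $u$ is beaten by $L$, a learner with rate of order $\Gamma/L$ can follow the winner and gain $\Omega(L)$ on $u$. This gain pays for the failure of the first observation.

We should therefore center a fast learner at one that is about $\Gamma$ times slower. Since the right $L$ is unknown, we build a chain of such learners. Each may defer to its predecessor, so those that are too fast do little harm.

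### 3.3 The Algorithm

Set

$$\Gamma=\Gamma_0+2\ln T+3,\qquad \rho=250\,\Gamma,\qquad \lambda_k=2\rho^{K-k},\qquad \eta_k=1/\lambda_k,$$

where $K$ is the least integer with $2\rho^K\ge T$. Then $\lambda_0\ge T$ and $1/T<\eta_1<\dots<\eta_K=1/2$.

Expert $0$ always plays an arbitrary point $x^0\in\mathcal D$. Expert $k\ge1$ keeps a distribution $p_t^k$ on $\mathcal D^+=\mathcal D\cup\{\circ\}$, where the extra action $\circ$ means "do what expert $k-1$ does". Let $\bar\mu=\frac12\mu+\frac12\delta_\circ$.

**Algorithm 1 (Relay).** Set $p_1^k=\bar\mu$ for $k=1,\dots,K$. In round $t$:

1. Set $q_t^0=\delta_{x^0}$, and $q_t^k=p_t^k|_{\mathcal D}+p_t^k(\circ)\,q_t^{k-1}$ for $k=1,\dots,K$.
2. Play the mean of $q_t^K$ in the convex setting, and the distribution $q_t^K$ otherwise.
3. Observe $f_t$ and compute $y_t^k=\langle q_t^k,f_t\rangle$ for $k=0,\dots,K$.
4. For $k=1,\dots,K$, define $\ell_t^k(\circ)=0$ and
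$$\ell_t^k(z)=\eta_k\big(f_t(z)-y_t^{k-1}\big)+\eta_k^2\big(f_t(z)-y_t^{k-1}\big)^2\qquad(z\in\mathcal D).$$
5. With $\alpha_k=\eta_k/T$, update
$$p_{t+1}^k=(1-\alpha_k)\,\frac{p_t^k\,e^{-\ell_t^k}}{\langle p_t^k,e^{-\ell_t^k}\rangle}+\alpha_k\,\bar\mu .$$

The learner's loss is at most $y_t^K$, by Jensen's inequality in the convex setting.

**Computational Complexity.** There are $K=O(\log T)$ experts, so a round with $N$ actions takes $O(N\log T)$ operations. For convex losses, each $p_t^k|_{\mathcal D}$ is a mixture of at most $t$ log-concave measures. Appendix A gives a randomized polynomial-time implementation for Lipschitz convex losses.

### 3.4 Theoretical Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, Relay satisfies, simultaneously for all intervals $I$,*

$$R(I)\le205\,\rho\,\Gamma\,B(I)=O\big(\Gamma^2B(I)\big) \tag{3}$$

*and*

$$R(I)=O\Big(\Gamma^2\big(V_{|I|}(\mathcal F_I)+1\big)\Big). \tag{4}$$

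*Here $\Gamma=O(d\log T)$ for convex losses and $\Gamma=O(\log(NT))$ for $N$ actions.*

**Remark.** For fixed $d$, any fast rate that can be proved for any class now holds, up to $O(\log^2T)$, on every interval whose losses belong to that class. For example, the regret is polylogarithmic on intervals where:

- the losses have a common minimizer;
- the losses form a mixable class (Vovk, 1998), although the learner knows neither the mixability constant nor the substitution function;
- the losses are linear on a ball, with loss vectors in a compact convex set that excludes the origin (Huang et al., 2017).

Different cases may hold on different intervals, with arbitrary losses in between.

The additive $1$ and a factor $\Omega(d)$ in (4) are necessary. On $[0,1]^d$, let $f_t$ be the $t$-th coordinate times a random sign, for $t\le d$. These losses have a common minimizer, so their minimax regret is zero. Yet every learner that does not know the signs has expected regret $d/2$.

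**Corollary 2.** *Under Assumptions 1 and 2, Relay has the following properties.*

*(i) If all but $c$ of the rounds in $I$ have losses in a class $\mathcal F$, then $R(I)=O\big(\Gamma^2(V_{|I|}(\mathcal F)+c+1)\big)$.*

*(ii) For every partition of the rounds into intervals $I_1,\dots,I_M$ and all $u_1,\dots,u_M\in\mathcal D$,*

$$\sum_{i=1}^M\sum_{t\in I_i}\big(f_t(x_t)-f_t(u_i)\big)=O\Big(\Gamma^2\sum_{i=1}^M\big(V_{|I_i|}(\mathcal F_{I_i})+1\big)\Big).$$

Part (ii) compares Relay with a learner that is given all change points and all classes in advance. The next result shows that intervals cannot be replaced by arbitrary subsequences. For a set $S$ of rounds, write $\mathcal F_S=\{f_t:t\in S\}$.

**Theorem 3.** *Let $q\ge3$ and $r\ge2$ be integers, and put $d=2q+1$, $m=r^q$ and $T=m^2$. Let $\mathcal G$ consist of the $m$ consecutive blocks of length $m$ and the $m$ residue classes modulo $m$. For every learner, possibly randomized, there is a sequence of convex quadratics on $[0,1]^d$ satisfying Assumption 1 such that*

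$$V_{|S|}(\mathcal F_S)=O(\log T)\ \text{ for all }S\in\mathcal G,\qquad\text{but}\qquad \max_{S\in\mathcal G}\mathbb E\,R(S)\ge\frac{T^{\frac14-\frac1{2q}}}{28\,d}.$$

**Remark.** The family $\mathcal G$ is known in advance, and each round lies in only two of its members. The gap is already polynomial in dimension seven.

## 4 Regret Analysis

We first bound the regret and the variance of a single expert. We then relate the Bernstein constant to the minimax regret and combine the three results.

### 4.1 Expert Regret

**Lemma 1.** *For every $k\ge1$, every interval $J$ and every $u\in\mathcal D$,*

$$\sum_{t\in J}\big(y_t^k-y_t^{k-1}\big)\le\Gamma\lambda_k, \tag{5}$$

$$\sum_{t\in J}\big(y_t^k-f_t(u)\big)\le\Gamma\lambda_k+\eta_k\sum_{t\in J}\big(f_t(u)-y_t^{k-1}\big)^2. \tag{6}$$

*Proof.* Drop the index $k$ from $p,\ell,\eta,\alpha$. Put $f_t(\circ)=y_t^{k-1}$, so that $\langle p_t,f_t\rangle=y_t^k$. The inequality $e^{x-x^2}\le1+x$ for $x\ge-\frac12$ gives

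$$\langle p_t,e^{-\ell_t}\rangle\le1-\eta\big(y_t^k-y_t^{k-1}\big)\le e^{-\eta(y_t^k-y_t^{k-1})}.$$

Let $J=[s,s']$. We have $p_s\ge\alpha\bar\mu\ge\bar\mu/T^2$ and $(1-\alpha)^T\ge\frac12$. Unrolling the update and using $p_{s'+1}(A)\le1$ gives, for every measurable $A\subseteq\mathcal D^+$,

$$\eta\sum_{t\in J}\big(y_t^k-y_t^{k-1}\big)\le\sup_{z\in A}\sum_{t\in J}\ell_t(z)+\ln\frac{2T^2}{\bar\mu(A)}.$$

Taking $A=\{\circ\}$ proves (5).

For (6), take $A=A_u$. The map $x\mapsto x+x^2$ is increasing and $2$-Lipschitz on $[-\frac12,\frac12]$, so $\ell_t(z)\le\ell_t(u)+1/T$ on $A_u$. The right side is therefore at most $\sum_{t\in J}\ell_t(u)+1+\Gamma_0+\ln(4T^2)$. Since $1+\Gamma_0+\ln(4T^2)\le\Gamma$, rearranging gives (6). ∎

### 4.2 Expert Variance

Fix an interval $I$ and a comparator $u\in\mathcal D$, and write

$$r_t(z)=f_t(z)-f_t(u),\qquad r_t^j=y_t^j-f_t(u).$$

For each $t$, these numbers lie in an interval of length one that contains zero.

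Given $b,h>0$ and a nonnegative sequence $a=(a_t)$, call a real sequence $(r_t)_{t\in I}$ *$(b,h,a)$-regular* if

$$\sum_{t\in J}\Big(\frac{r_t^2}{b}-r_t-a_t\Big)\le h\qquad\text{for every interval }J\subseteq I.$$

Increasing $b$, $h$ or $a$ preserves regularity. The next lemma is the key step. It holds whatever weights the expert has when $I$ begins.

**Lemma 2.** *Let $j\ge1$, $1\le b\le h$ and $\epsilon=\eta_jh\le\frac1{10}$. Suppose that $r^{j-1}$ and all $r(z)$, $z\in\mathcal D$, are $(b,h,a)$-regular. Then $r^j$ is $(e^{3\epsilon}b,\,e^{3\epsilon}h,\,a')$-regular, where*

$$a'_t=a_t+3\epsilon\,\eta_j\,\big(r_t^{j-1}\big)^2.$$

*Proof.* Drop the index $j$ from $p,\eta,\alpha$. Put $m_t=r_t(\circ)=r_t^{j-1}$ and $v_t=\langle p_t,r_t^2\rangle$. Then $\langle p_t,r_t\rangle=r_t^j$ and $v_t\ge(r_t^j)^2$. Note also that $\eta\le\epsilon/b\le\epsilon$.

Fix $J=[s,s']\subseteq I$. For $z\in\mathcal D^+$, let $\xi_{s-1}(z)=0$ and

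$$\xi_t(z)=\max\Big\{0,\ \xi_{t-1}(z)+\frac{r_t(z)^2}{b}-r_t(z)-a_t\Big\}.$$

Each $\xi_t(z)$ is either zero or a sum over an interval ending at $t$. By regularity, $0\le\xi_t\le h$. We use the potential

$$W_t=\langle p_{t+1},e^{-\eta\xi_t}\rangle\in[e^{-\epsilon},1],$$

and split the update into two parts.

*The linear part.* Let $p'$ be the distribution proportional to $p_te^{-\eta r_t}$, and let $W'=\langle p',e^{-\eta\xi_t}\rangle$. Jensen's inequality for the normalizer gives

$$p'\le e^{\eta(r_t^j-r_t)}p_t\le e^{\epsilon}p_t. \tag{7}$$

Combine the first inequality with $\xi_t\ge\xi_{t-1}+r_t^2/b-r_t-a_t$. The terms linear in $r_t(z)$ cancel, so

$$W'\le e^{\eta(r_t^j+a_t)}\big\langle p_t,\,e^{-\eta\xi_{t-1}}e^{-\eta r_t^2/b}\big\rangle\le e^{\eta(r_t^j+a_t)}\Big(W_{t-1}-e^{-2\epsilon}\frac{\eta v_t}{b}\Big).$$

The second step uses $e^{-\eta\xi_{t-1}}\ge e^{-\epsilon}$, and $1-e^{-x}\ge xe^{-\epsilon}$ for $0\le x\le\epsilon$. As $W_{t-1}\le1$, we obtain

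$$\ln W'-\ln W_{t-1}\le\eta\big(r_t^j+a_t\big)-e^{-2\epsilon}\frac{\eta v_t}{b}. \tag{8}$$

*The quadratic part and the mixing.* Before mixing, the new distribution is $p'e^{-\eta^2(r_t-m_t)^2}$ divided by a number at most one. Hence

$$p_{t+1}\ge\big(1-\alpha-\eta^2(r_t-m_t)^2\big)\,p'.$$

Integrate the function $1-e^{-\eta\xi_t}$, which takes values in $[0,\epsilon]$, against both sides. With (7), this gives

$$W_t-W'\le\epsilon\Big(\alpha+\eta^2\big\langle p',(r_t-m_t)^2\big\rangle\Big)\le\epsilon\Big(\alpha+2e^{\epsilon}\eta^2\big(v_t+m_t^2\big)\Big).$$

Since $W'\ge e^{-\epsilon}$ and $2e^{2\epsilon}\le3$,

$$\ln W_t-\ln W'\le2\epsilon\alpha+3\epsilon\eta^2\big(v_t+m_t^2\big). \tag{9}$$

Add (8) and (9), sum over $J$ and divide by $\eta$. Using $\ln W_{s'}-\ln W_{s-1}\ge-\eta h$, $\alpha=\eta/T$ and $\eta\le\epsilon/b$, we get

$$\frac{e^{-2\epsilon}-3\epsilon^2}{b}\sum_{t\in J}v_t\le\sum_{t\in J}\big(r_t^j+a'_t\big)+h+2\epsilon.$$

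For $\epsilon\le\frac1{10}$ we have $e^{-2\epsilon}-e^{-3\epsilon}\ge\epsilon e^{-3\epsilon}\ge3\epsilon^2$, so the coefficient on the left is at least $e^{-3\epsilon}/b$. Finally, $v_t\ge(r_t^j)^2$ and $h+2\epsilon\le e^{3\epsilon}h$. ∎

### 4.3 From Minimax Regret to the Bernstein Constant

**Lemma 3.** *Let $f_1,\dots,f_n\in\mathcal F$ satisfy Assumption 1, and let $n\le n'$. Then (2) holds for $J=\{1,\dots,n\}$ with $B=264\,(V_{n'}(\mathcal F)+1)$.*

*Proof.* Let $V=V_{n'}(\mathcal F)$ and $b=8(V+1)$. Let $\bar x$ minimize $\sum_tf_t$. Fix $x$, and put

$$\Delta=\Delta_J(x),\qquad Q=\sum_{t=1}^n\big(f_t(x)-f_t(\bar x)\big)^2,\qquad Q'=Q-\Delta^2/n.$$

We claim that $Q'\le\max\{b^2,16b\Delta\}$. Suppose that $Q'>b^2$, and let $k=\lceil nb^2/Q'\rceil$. Then $k\le n$. Also $k\le2nb^2/Q'$, because $Q'\le n$.

Draw $g_1,\dots,g_k$ independently and uniformly from the list $f_1,\dots,f_n$, and let $z$ minimize their sum. Then draw $g_{k+1},\dots,g_{n'}$ independently and uniformly from the list $g_1,\dots,g_k$. In conditional expectation, no learner beats $\bar x$ in the first $k$ rounds, or $z$ in the later ones. Therefore

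$$V\ge\mathbb E\sum_{\tau\le k}\big(g_\tau(\bar x)-g_\tau(z)\big)\ge\mathbb E\max\{X,0\},\qquad X=\sum_{\tau\le k}\big(g_\tau(\bar x)-g_\tau(x)\big).$$

The variable $X$ has mean $-k\Delta/n$ and variance $s^2=kQ'/n\ge b^2$. Its centered version $Y$ is a sum of independent terms bounded by $2$, so $\mathbb EY^4\le3s^4+4s^2\le4s^4$. For any nonzero variable $Y$ with mean zero, Hölder's inequality gives

$$\mathbb E\max\{Y,0\}=\tfrac12\,\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2\,(\mathbb EY^4)^{1/2}}. \tag{10}$$

Thus

$$\frac b8\ge V\ge\frac s4-\frac{k\Delta}n\ge\frac b4-\frac{2b^2\Delta}{Q'},$$

which proves the claim.

Since $\Delta\le n$, the claim gives $Q\le(16b+1)\Delta+b^2$. Apply this to both $x$ and $x'$. The left side of (2) is then at most $(32b+2)\big(\Delta_J(x)+\Delta_J(x')\big)+4b^2$, so $B=33b$ suffices. ∎

### 4.4 Proof of Theorem 1

Fix $I$ and $u\in\mathcal D$, and let $B=B(I)$. If $\lambda_1<40B$, then $R(I)\le T\le\lambda_0<40\rho B$ and (3) holds. Otherwise, let $k$ be the largest index with $\lambda_k\ge40B$. Since $\lambda_K=2$, we have $k<K$, and hence

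$$40B\le\lambda_k<40\rho B.$$

Set $L=4\Gamma\lambda_k$ and $h=3L$. Note that $B+2\le L$.

**Step 1: cutting the interval.** Scan $I$ from the left and cut it into pieces. Close the current piece at the first round $t$ for which some interval $J$ inside the piece and ending at $t$ has $\Delta_J(u)>L$. Suppose that $n\ge0$ pieces are closed, with witnessing intervals $J_1,\dots,J_n$. A final piece may remain open. One round changes $\Delta_J(u)$ by at most one, so every interval $J$ inside a piece has $\Delta_J(u)\le L+1$.

For such a $J$ and any $z\in\mathcal D$, inequality (2) gives

$$\frac1B\sum_{t\in J}r_t(z)^2\le\Delta_J(z)+\Delta_J(u)+B=\sum_{t\in J}r_t(z)+2\Delta_J(u)+B\le\sum_{t\in J}r_t(z)+h.$$

Let $a_t^0=h$ at the $n$ closing rounds and $a_t^0=0$ elsewhere. An interval that meets $i$ pieces contains at least $i-1$ closing rounds. Hence every $r(z)$ is $(B,h,a^0)$-regular on $I$. In particular, so is $r^0=r(x^0)$.

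**Step 2: the slow experts have small variance.** We show by induction that, for $j<k$, the sequence $r^j$ is $(\gamma_jB,\gamma_jh,a^j)$-regular with $\gamma_j\le e^{3/10}<2$. Here $\gamma_0=1$ and

$$\epsilon_j=\eta_j\gamma_{j-1}h,\qquad\gamma_j=e^{3\epsilon_j}\gamma_{j-1},\qquad a_t^j=a_t^{j-1}+3\epsilon_j\eta_j\big(r_t^{j-1}\big)^2.$$

If the claim holds below $j$, then $\epsilon_i\le24\Gamma\rho^{i-k}$ for $1\le i\le j$, and so

$$\sum_{i=1}^j\epsilon_i\le\frac{24\Gamma}{\rho-1}\le\frac1{10}.$$

Thus Lemma 2 applies to expert $j$, and $\gamma_j\le e^{3/10}$. This completes the induction.Define

$$Q_j=\sum_{t\in I}\big(r_t^j\big)^2,\qquad U=\max_{1\le j\le k}\eta_jQ_{j-1}.$$

For $0\le j<k$ we have $\sum_{t\in I}a_t^j\le nh+U$. We also have $\sum_{t\in I}r_t^j\le\Gamma\lambda_j+U$. This follows from (6) when $j\ge1$, and from $T\le\lambda_0$ when $j=0$. Regularity with $J=I$ therefore gives

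$$Q_j\le2B\big(\Gamma\lambda_j+2U+(n+2)h\big). \tag{11}$$

Multiply by $\eta_{j+1}$, and use $\eta_{j+1}\lambda_j=\rho$ and $\eta_{j+1}B\le\frac1{40}$. Maximizing over $j$ yields $U\le2\rho\Gamma B+\frac1{10}U+\frac3{20}(n+2)L$. Hence

$$2U\le5\rho\Gamma B+\frac{(n+2)L}3. \tag{12}$$

**Step 3: expert $k$ recovers the cost of the cuts.** On each $J_i$, let $u_t$ be a fixed minimizer of the total loss on $J_i$. On the rest of $I$, let $u_t=u$. This sequence is constant on at most $2n+1$ intervals. By the choice of the $J_i$ and by (2),

$$\sum_{t\in I}r_t(u_t)\le-nL,\qquad\sum_{t\in I}r_t(u_t)^2\le nB(L+1+B)\le2nBL.$$

Apply (6) on each of these intervals, and use

$$\big(f_t(u_t)-y_t^{k-1}\big)^2\le2r_t(u_t)^2+2\big(r_t^{k-1}\big)^2.$$

Together with (12), this gives

$$\begin{aligned}
\sum_{t\in I}r_t^k&\le(2n+1)\frac L4+4n\eta_kBL+2U-nL\\
&\le nL\Big(\frac12+\frac1{10}+\frac13-1\Big)+\frac{11}{12}L+5\rho\Gamma B\\
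&\le L+5\rho\Gamma B.
\end{aligned}$$

**Step 4: the fast experts do little harm.** By (5),

$$\sum_{t\in I}\big(y_t^K-y_t^k\big)\le\Gamma\sum_{j>k}\lambda_j\le\frac{\Gamma\lambda_k}{\rho-1}\le\lambda_k.$$

Consequently,

$$\sum_{t\in I}\big(y_t^K-f_t(u)\big)\le5\Gamma\lambda_k+5\rho\Gamma B\le205\rho\Gamma B.$$

Since $u$ was arbitrary, (3) follows. Lemma 3, applied to each interval $J\subseteq I$ with $n'=|I|$, gives $B(I)\le264\big(V_{|I|}(\mathcal F_I)+1\big)$. This proves (4). ∎

### 4.5 Proof of Corollary 2

For (i), let $B=264\big(V_{|I|}(\mathcal F)+1\big)$, and apply Lemma 3 to those rounds of an interval $J\subseteq I$ whose losses lie in $\mathcal F$. Deleting the other rounds changes each suboptimality, and the sum of squares, by at most $c$. Hence the left side of (2) is at most

$$B\big(\Delta_J(x)+\Delta_J(x')+2c+B\big)+c\le(B+c)\big(\Delta_J(x)+\Delta_J(x')+B+c\big).$$

So $B(I)\le B+c$, and (3) applies. Part (ii) is the sum of (4) over the partition. ∎

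### 4.6 Proof of Theorem 3

Let $\epsilon=1/r$, and let $\theta_1,\dots,\theta_m$ enumerate the grid $\{0,\epsilon,\dots,1-\epsilon\}^q$. Write a decision as $(a,b,s)\in[0,1]^q\times[0,1]^q\times[0,1]$. Given signs $\sigma_{ij}\in\{-1,1\}$, the loss in round $(i-1)m+j$ is $g_{ij}/d$, where

$$g_{ij}(a,b,s)=\|a-(1-s)\theta_i\|^2+\|b-s\theta_j\|^2+\epsilon\sigma_{ij}s.$$

Each $g_{ij}$ is convex and has range at most $2q+1=d$. We work with the $g_{ij}$ and divide by $d$ at the end.

**Some subsequence has large regret.** Choose the signs independently and uniformly. Let $s_{ij}$ be the mean, over the learner's randomness, of its last coordinate in round $(i-1)m+j$. This is a function of the earlier signs.

On block $i$, compare with $(\theta_i,0,0)$. On residue class $j$, compare with $(0,\theta_j,1)$. Given the signs, the expected regrets are at least

$$\epsilon\sum_j\sigma_{ij}s_{ij}\qquad\text{and}\qquad\epsilon\sum_i\sigma_{ij}(s_{ij}-1).$$

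Let $\epsilon Y$ be one of these $2m$ quantities, chosen uniformly at random. Each sum is a martingale, so $\mathbb EY=0$ and

$$\mathbb EY^2=\frac1{2m}\,\mathbb E\sum_{i,j}\big(s_{ij}^2+(1-s_{ij})^2\big)\ge\frac m4.$$

The increments are conditionally symmetric and bounded by one. Hence increment number $l+1$ raises the fourth moment by at most $6l+1$, and $\mathbb EY^4\le3m^2$. By (10), $\mathbb E\max\{Y,0\}\ge\sqrt m/28$. So for some signs, some member of $\mathcal G$ has expected regret at least

$$\frac{\epsilon\sqrt m}{28}=\frac{T^{\frac14-\frac1{2q}}}{28}.$$

**Every subsequence has an easy class.** Fix the signs. The map $(a,b,s)\mapsto(b,a,1-s)$ exchanges blocks and residue classes, up to signs and additive constants. It therefore suffices to treat a block $i$.

Consider any sequence $g_{ij_1},\dots,g_{ij_m}$ from its class, and write $\beta_t=\theta_{j_t}$ and $\sigma_t=\sigma_{ij_t}$. Let $\bar\beta_t$ be the mean of $\beta_1,\dots,\beta_t$, with $\bar\beta_0=0$. Define

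$$W_t=\sum_{\tau\le t}\|\beta_\tau-\bar\beta_t\|^2,\qquad S_t=\sum_{\tau\le t}\sigma_\tau,\qquad H_t(s)=W_ts^2+\epsilon S_ts.$$

The increments $w_t=W_t-W_{t-1}=(1-\frac1t)\|\beta_t-\bar\beta_{t-1}\|^2$ lie in $[0,q]$. Every fixed decision has total loss at least $\min_{[0,1]}H_m$.

Let $s_t$ minimize $H_{t-1}$ on $[0,1]$, and play $\big((1-s_t)\theta_i,\ s_t\bar\beta_{t-1},\ s_t\big)$. The loss in round $t$ is at most $H_t(s_t)-H_{t-1}(s_t)+q/t$. The regret is therefore at most

$$q(1+\ln m)+\sum_{t\le m}\big(H_t(s_t)-H_t(s_{t+1})\big).$$

The terms $t=1,2$ are $O(q)$. For $t\ge3$ there are two cases.

*Case 1: $W_t<\epsilon^2t/8$.* Rounds with opposite signs have different grid points, so

$$W_t=\frac1t\sum_{\tau<\tau'\le t}\|\beta_\tau-\beta_{\tau'}\|^2\ge\epsilon^2\,\frac{t^2-S_t^2}{4t}.$$

It follows that $|S_t|>t/\sqrt2$. Thus $S_{t-1}$ and $S_t$ have the same sign and absolute value at least $t/4$, while $2W_{t-1}\le2W_t<\epsilon t/4$. Both $H_{t-1}$ and $H_t$ are then strictly monotone on $[0,1]$ in the same direction. So $s_t=s_{t+1}$, and the term is zero.

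*Case 2: $W_t\ge\epsilon^2t/8$.* Optimality of $s_t$ gives $H_{t-1}'(s_t)(s-s_t)\ge0$ on $[0,1]$, and $|H_t'-H_{t-1}'|\le2w_t+\epsilon$ there. Completing the square,

$$H_t(s_t)-H_t(s_{t+1})\le\frac{(2w_t+\epsilon)^2}{4W_t}\le\frac{2w_t^2}{W_t}+\frac4t\le\frac{4q\,w_t}{q+W_t}+\frac4t.$$

The last step uses $w_t\le\min\{q,W_t\}$.

Finally, $\sum_tw_t/(q+W_t)\le\ln(1+m)$. The regret is thus $O(q\log m)$, which is $O(\log T)$ after division by $d$. ∎

## 5 Conclusion and Future Work

Dual adaptivity does not require a list of function classes. A chain of exponential-weights learners with widely separated rates matches the minimax regret of the losses in every interval, up to an additive constant and a factor $O(d^2\log^2T)$. No algorithm has such a guarantee on two crossing families of subsequences.

Three questions remain. The best dependence on $d$ in the interval guarantee lies between $d$ and $d^2$. We do not know whether the guarantee on all intervals can be obtained from gradients alone. It would also be interesting to determine exactly which families of subsequences admit it.

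## A Polynomial-Time Implementation

Let the losses be convex and $G$-Lipschitz with $GD\le1$, and let them be given by evaluation oracles. Let $\mathcal D$ be given by a membership oracle with known inner and outer balls.

**Tolerance to errors.** Expert $k$ needs only a point and a number from its predecessor. Put $\delta=1/(KT)$. Suppose that it passes on $\hat x_t^k\in\mathcal D$ and $\hat y_t^k\in[\min f_t,\max f_t]$, within $\delta D$ and $\delta$ of the exact mean and mean loss determined by its inputs. By induction on $k$,

$$f_t(\hat x_t^k)\le\hat y_t^k+2k\delta.$$

Lemma 1 remains true for $\hat y$, because its proof has slack $(2-\ln4)\lambda_k\ge1\ge T\delta$. Lemma 2 remains true after adding $3\delta$ to $a'_t$. This adds at most $3$ to $\sum_{t\in I}a_t^j$, and (11) still holds because $\gamma_jh+3\le2h$. The bound (3) therefore increases by at most $2$.

**Reaching this accuracy.** Drop the index $k$. The distribution $p_t$ is proportional to the measure defined by $\nu_1=\bar\mu$ and

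$$\nu_{t+1}=(1-\alpha)\,\nu_te^{-\ell_t}+\alpha\,\langle\nu_t,e^{-\ell_t}\rangle\,\bar\mu.$$

So $\nu_t$ is a combination of the measures $e^{-(\ell_s+\dots+\ell_{t-1})}\bar\mu$ for $s\le t$. Its coefficients are polynomials of degree less than $T$, with nonnegative coefficients, in the integrals $\langle\bar\mu,e^{-(\ell_s+\dots+\ell_\tau)}\rangle$. Relative error $O(\delta/T)$ in these integrals thus gives relative error $O(\delta)$ in the mixture weights.

Each $\ell_t$ is an increasing convex function of $f_t$, and so is convex on $\mathcal D$. The integrands are therefore log-concave on $\mathcal D$, with values in $[e^{-T},e^T]$. Such functions can be integrated to relative error $\varepsilon$, and sampled to total variation error $\varepsilon$, in time polynomial in $d$, $T$, $1/\varepsilon$ and the logarithms of the radius ratio and the inverse failure probability (Lovász and Vempala, 2006). Averages of polynomially many samples then give $\hat x_t^k$ and $\hat y_t^k$ to the required accuracy with high probability.
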